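\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\numberwithin{equation}{section}

\newcommand{\cP}{\mathcal{P}}
\newcommand{\Phat}{\hat{\mathcal{P}}}
\newcommand{\Pbar}{\bar{\mathcal{P}}}
\newcommand{\eM}{\epsilon_{\mathrm{M}}}
\newcommand{\eQ}{\epsilon_{\mathrm{Q}}}
\newcommand{\epsmodel}{\epsilon_{\mathrm{Model}}}
\newcommand{\epsquery}{\epsilon_{\mathrm{Query}}}
\newcommand{\wmax}{w_{\mathrm{max}}}
\newcommand{\piPE}{{\pi_{\mathrm{PE}}}}
\newcommand{\Vt}{V^{\mathrm{target}}}
\newcommand{\KL}[2]{D_{\mathrm{KL}}(#1\,\|\,#2)}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Maximum Entropy Model Correction without Duality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
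We give a short proof of the two main theorems of Rakhsha, Kemertas, Ghavamzadeh and Farahmand on planning with a corrected model: the error bound for MaxEnt Model Correction (MoCo) and the convergence bound for Model Correcting Value Iteration (MoCoVI). The proof keeps their constants and covers policy evaluation and control on general state spaces. The original argument uses convex duality and a perturbation analysis of the dual solution. We use only that the true and the corrected next-state distributions lie in one sublevel set of the correction objective, and that this set is small by Pinsker's inequality. The same reasoning shows that the guarantees survive inexact optimization and hold for other divergences.
\end{abstract}

\section{Introduction}

A model-based reinforcement learning agent plans with an approximation $\Phat$ of the true dynamics $\cP$, and errors in $\Phat$ bias the values and policies it computes. \citet{moco} reduce this bias with a few queries to $\cP$. Their MaxEnt MoCo procedure estimates the next-state expectations of $d$ basis functions. It then moves each distribution $\Phat(\cdot|x,a)$ towards agreement with these estimates, at a cost measured in KL divergence. Their MoCoVI algorithm repeats the correction with recent value functions as the basis.

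The central result of that paper, its Theorem~1, bounds the error of MaxEnt MoCo when both the model and the queries are inaccurate. Its Theorem~2 is the resulting convergence bound for MoCoVI.\footnote{Numbers of results in \citet{moco} refer to the arXiv version.} Most of the work goes into showing that the corrected distribution is close to the true one in total variation. For this the authors prove strong duality for an infinite-dimensional program, identify its solution as a Gibbs distribution, and control the sensitivity of the dual parameters to noise. We know of no other proof. Since neither theorem mentions the dual problem, it is natural to ask: \textit{Can the guarantees be read directly from the objective that the algorithm minimizes?}

We show that they can. Evaluating the objective at the true distribution bounds its minimum. This keeps the corrected distribution close to the \emph{model}, and the model is close to the truth by assumption. Together with a standard estimate from the Bellman equation, this proves the bound for MaxEnt MoCo (Section~\ref{sec:balanced}). The bound for MoCoVI follows from a scalar recursion (Section~\ref{sec:mocovi}). Apart from the Bellman equations, the only result we quote is Pinsker's inequality.

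Section~\ref{sec:general} is a supplement to this proof. It treats an arbitrary amount of regularization, again without duality, and improves the constants. We do not revisit the weighted $\ell_p$ analysis in the appendix of \citet{moco}.

\section{Background}

Let $M=(\mathcal X,\mathcal A,\mathcal R,\cP,\gamma)$ be a Markov Decision Process (MDP) with general state and action spaces, bounded expected reward $r$, and $0\le\gamma<1$. Functions on $\mathcal X$ are bounded and measurable. We write $q[f]=\int f\,\mathrm dq$ and $(\cP f)(x,a)=\cP(\cdot|x,a)[f]$. The value function of a policy $\pi$ and the optimal value function satisfy
\begin{equation}\label{eq:bellman}
V^\pi(x)=\int\pi(\mathrm da|x)\,(r+\gamma\cP V^\pi)(x,a),
\qquad
V^*(x)=\sup_a\,(r+\gamma\cP V^*)(x,a).
\end{equation}
Policy Evaluation (PE) asks for the value of a given policy $\piPE$, and Control asks for an optimal policy. Like \citet{moco}, we take the MDPs that occur to be well posed: their kernels are measurable and they have optimal policies.

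\subsection{Impact of changing the dynamics}\label{sec:impact}

Let $\Pbar$ be any other transition kernel. Write $\bar V^\pi$, $\bar V^*$ and $\bar\pi^*$ for the value functions and an optimal policy of the MDP in which $\Pbar$ replaces $\cP$. The effect of the replacement is governed by the seminorm
\[
N(v)=\frac{\gamma}{1-\gamma}\,\norm{(\cP-\Pbar)v}_\infty .
\]

\begin{lemma}\label{lem:mdp}
We have $\norm{V^\pi-\bar V^\pi}_\infty\le N(V^\pi)$ for every policy $\pi$, and $\norm{V^*-\bar V^*}_\infty\le N(V^*)$. If there is $\kappa<1$ such that $N(v)\le\kappa\norm{v}_\infty$ for all $v$, then
\[
\norm{V^*-V^{\bar\pi^*}}_\infty\le\frac{2N(V^*)}{1-\kappa}.
\]
\end{lemma}

The first two bounds are classical. Estimates of this type go back to \citet{whitt}; see also \citet{pires} and \citet[Lemmas~2 and~3]{bozkurt}. The third adds the first two, as in \citet[Theorem~1]{bozkurt}, and then absorbs an error term into the left side, as in \citet[Appendix~C]{moco}. Arranged this way, the proof takes two displays (Appendix~\ref{app:mdp}). It needs neither the resolvent identities of the original analysis nor the auxiliary rewards that it takes from \citet{osvi}.

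\subsection{Maximum entropy correction}

Let $\phi=(\phi_1,\dots,\phi_d)$ be the vector of basis functions, and let $\psi=(\psi_1,\dots,\psi_d)$ hold the query results $\psi_i\approx\cP\phi_i$.\footnote{The original proof also takes the $\phi_i$ to be bounded \citep[Theorem~4]{moco}. In Section~\ref{sec:balanced} it is enough that their expectations exist.} The two sources of error are
\[
\epsmodel(x,a)=\sqrt{\KL{\cP(\cdot|x,a)}{\Phat(\cdot|x,a)}},
\qquad
\epsquery(x,a)=\norm{\psi(x,a)-(\cP\phi)(x,a)}_2 .
\]
Put $\eM=\norm{\epsmodel}_\infty$, and let $\eQ$ be $\norm{\epsquery}_\infty$ or any upper bound on it. Both are taken to be finite.

For a fixed pair $(x,a)$ we abbreviate $p=\cP(\cdot|x,a)$ and $\hat p=\Phat(\cdot|x,a)$. MaxEnt MoCo defines $\bar p=\Pbar(\cdot|x,a)$ as the probability distribution that minimizes
\begin{equation}\label{eq:J}
J(q)=\KL{q}{\hat p}+\frac1{\beta^2}\,\norm{q[\phi]-\psi(x,a)}_2^2 ,
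\end{equation}
and then plans with $\Pbar$. For $\beta=0$ the second term is a constraint: it is $0$ if $q[\phi]=\psi(x,a)$ and $+\infty$ otherwise.

We write $\norm{q-q'}_1=\sup_{\norm f_\infty\le1}|q[f]-q'[f]|$. Pinsker's inequality \citep[Lemma~2.5]{tsybakov} states that any two probability measures on a measurable space satisfy
\begin{equation}\label{eq:pinsker}
\norm{q-q'}_1^2\le 2\,\KL{q}{q'} .
\end{equation}

\section{Error of Maximum Entropy Model Correction}

We first treat the value of $\beta$ used in the main theorem, which balances the two terms of \eqref{eq:J}. Other values are considered in Section~\ref{sec:general}.

\subsection{Balanced Regularization}\label{sec:balanced}

Let $\beta=\eQ/\eM$. We assume $\eM>0$ from now on: if $\eM=0$, the model is exact, the choice $\beta=\infty$ leaves it unchanged, and there is no error to bound.

The true distribution $p$ is a candidate in the minimization of $J$. Each of the two terms of $J(p)$ is at most $\eM^2$, so
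\begin{equation}\label{eq:compare}
J(\bar p)\le J(p)\le 2\eM^2 .
\end{equation}
Now let $q$ be any distribution with $J(q)\le2\eM^2$. The two terms of $J(q)$ are nonnegative, so each is at most $2\eM^2$. Applying \eqref{eq:pinsker} to the first, we get
\begin{equation}\label{eq:balls}
\norm{q-\hat p}_1\le2\eM,
\qquad
\norm{q[\phi]-\psi(x,a)}_2\le\sqrt2\,\beta\eM=\sqrt2\,\eQ .
\end{equation}
Both steps remain valid when $\beta=\eQ=0$. By \eqref{eq:compare}, the bounds \eqref{eq:balls} hold for $q=p$ and for $q=\bar p$. The triangle inequality therefore proves the following lemma.

\begin{lemma}\label{lem:close}
If $\beta=\eQ/\eM$, then at every state-action pair
\[
\norm{p-\bar p}_1\le4\eM\le3\sqrt2\,\eM,
\qquad
\norm{p[\phi]-\bar p[\phi]}_2\le2\sqrt2\,\eQ\le3\eQ .
\]
\end{lemma}

To bound $N(v)$, split $v$ into a linear combination of the basis functions and a remainder. The second estimate of Lemma~\ref{lem:close} controls the linear combination and the first controls the remainder. Lemma~\ref{lem:mdp} then gives the main theorem (Appendix~\ref{app:balanced}).

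\begin{theorem}[\citealp{moco}]\label{thm:main}
Let $c_1=\gamma\sqrt2/(1-\gamma)$, $c_2=3\gamma\sqrt d/(1-\gamma)$ and $\beta=\eQ/\eM$. Fix $\wmax\ge0$ and set
\[
B(v)=3c_1\eM\inf_{\norm w_\infty\le\wmax}\Big\lVert v-\sum_{i=1}^dw_i\phi_i\Big\rVert_\infty+c_2\,\eQ\,\wmax .
\]
Then
\[
\norm{V^\piPE-\bar V^\piPE}_\infty\le B(V^\piPE),
\qquad
\norm{V^*-\bar V^*}_\infty\le B(V^*),
\]
and, if $3c_1\eM<1$,
\[
\norm{V^*-V^{\bar\pi^*}}_\infty\le\frac{2B(V^*)}{1-3c_1\eM}.
\]
\end{theorem}

With $\eQ=\norm{\epsquery}_\infty$, the first and third inequalities are exactly Theorem~1 of \citet{moco}. The condition $3c_1\eM<1$ is implicit there, since the denominator must be positive. The second inequality is their Lemma~18, which here needs no separate argument.

The comparison \eqref{eq:compare} is a familiar opening step in the regularization of inverse problems. In particular, \citet{miller} observed for quadratic penalties that weighting two constraints by the ratio of their tolerances loses only a factor $\sqrt2$ in each; see \citet{clason} for a survey of entropy penalties. \citet[Lemma~10]{moco} also use $J(\bar p)\le J(p)$, but only to bound the error in the moments, and they discard the term $\KL{\bar p}{\hat p}$. They reach $\norm{p-\bar p}_1$ through $\KL{p}{\bar p}$ instead. That route consists of a Lagrangian calculation from \citet{decarreau} (their Lemma~4), strong duality with attainment (Theorem~4), two perturbation results after \citet{dudik} (Lemmas~5 and~6), and their application to $\Pbar$ (Lemmas~8 and~9). Our observation is that the discarded term already bounds $\norm{p-\bar p}_1$ within the constant of the theorem, so this whole chain can be removed. We obtain no bound on $\KL{p}{\bar p}$, and the theorem does not need one.

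The argument uses no convexity, and uses optimality only through the value $J(\bar p)$. It therefore applies more widely.

\begin{proposition}\label{prop:robust}
Theorem~\ref{thm:main} holds with the same constants for every kernel $\Pbar$ that satisfies $J(\bar p)\le\inf_qJ(q)+2\eM^2$ at all $(x,a)$. This remains true if $D_{\mathrm{KL}}$ is replaced, both in $J$ and in $\epsmodel$, by any function $D$ with $\norm{q-q'}_1^2\le2D(q\,\|\,q')$.
\end{proposition}

Thus the correction problem need not be solved exactly, and the guarantee does not depend on its minimum being attained. The second part covers, for example, the $\chi^2$ divergence. \citet{moco} mention other divergences as an option but analyze only KL.

\subsection{General Regularization}\label{sec:general}

\citet{moco} also give a bound for arbitrary $\beta$ (their Theorem~5) and a sharper one for exact queries (their Proposition~1). These too can be proved from $J$ alone, if we use its strong convexity in addition to its value at $p$.

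\begin{proposition}\label{prop:general}
Let $\beta>0$ and $\rho=(\eM^2+\eQ^2/\beta^2)^{1/2}$, or let $\beta=\eQ=0$ and $\rho=\eM$. At every $(x,a)$ the objective $J$ has a unique minimizer $\bar p$, and
\[
\norm{p-\bar p}_1\le\sqrt2\,\rho,
\qquad
\norm{p[\phi]-\bar p[\phi]}_2\le\beta\rho .
\]
The conclusions of Theorem~\ref{thm:main} hold for this $\beta$ with $3c_1\eM$ replaced throughout by $c_1\rho$, and $c_2\eQ$ by $c_2\beta\rho/3$.
\end{proposition}

The corresponding coefficients in their Theorem~5 are $c_1(\eM+\sqrt2\,\eQ/\beta)$ and $c_2(\beta\eM+2\eQ)/3$, which are at least as large. Taking $\beta=\eQ=0$ and $\wmax\to\infty$ gives their Proposition~1. At $\beta=\eQ/\eM>0$, both coefficients of Theorem~\ref{thm:main} improve by the factor $3/\sqrt2$. The proof (Appendix~\ref{app:general}) rests on the mixture identity for KL divergence, used as in the work of \citet{csiszar} and \citet{topsoe} on information projections.

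\section{Convergence of Model Correcting Value Iteration}\label{sec:mocovi}

MoCoVI begins with arbitrary functions $\phi_1,\dots,\phi_d$ and their query results. Iteration $k\ge0$ runs MaxEnt MoCo with the basis $\phi_{k+1},\dots,\phi_{k+d}$. It returns $V_k=\bar V^\piPE$ in PE, and $(V_k,\pi_k)=(\bar V^*,\bar\pi^*)$ in Control. It then appends $\phi_{k+d+1}=V_k$ and obtains $\psi_{k+d+1}\approx\cP V_k$. In this section we take
\[
\eQ=\sqrt d\,\sup_i\norm{\cP\phi_i-\psi_i}_\infty .
\]
This is the quantity $\norm{\epsquery^\infty}_\infty$ of \citet{moco}, and it bounds $\norm{\epsquery}_\infty$ at every iteration.\footnote{Their formula for $\beta$ in Theorem~2 has $\epsquery$ without the superscript. If it is read as the query error of the current iteration, or its supremum over iterations, our proof is unchanged. That error is at most $\eQ$, so Theorem~\ref{thm:main} gives a bound no larger than the one we use.}

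\begin{theorem}[\citealp{moco}]\label{thm:vi}
Run MoCoVI with $\beta=\eQ/\eM$, and write $\Vt$ for $V^\piPE$ in PE and for $V^*$ in Control. For $K\ge1$ and $\wmax\ge1$, set
\begin{align*}
\gamma'&=3c_1\eM\max_{1\le k\le K}
\frac{\inf_{\norm w_\infty\le\wmax}\norm{\Vt-\sum_{i=1}^dw_i\phi_{k+i}}_\infty}{\norm{\Vt-V_{k-1}}_\infty},\\
E_K&=\gamma'^K\norm{\Vt-V_0}_\infty+\frac{1-\gamma'^K}{1-\gamma'}\,c_2\,\eQ\,\wmax .
\end{align*}
Then $\norm{\Vt-V_K}_\infty\le E_K$. In Control, if $3c_1\eM<1$, we also have
\[
\norm{V^*-V^{\pi_K}}_\infty\le\frac{2E_K}{1-3c_1\eM}.
\]
\end{theorem}

Since $\phi_{k+d}=V_{k-1}$ and $\wmax\ge1$, each numerator in $\gamma'$ is at most its denominator. We read $0/0$ there as $0$, and $(1-\gamma'^K)/(1-\gamma')$ as $K$ when $\gamma'=1$.

All three errors in Theorem~\ref{thm:main} are expressed through $B$, so one recursion for $B$ handles PE and Control together (Appendix~\ref{app:vi}). The recursion uses nothing else about the correction. Theorem~\ref{thm:vi} therefore also holds for the inexact corrections and other divergences of Proposition~\ref{prop:robust}. For a comparison of MoCoVI with planners that correct the reward instead of the dynamics, see \citet{moco} and \citet{ievi}.

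\section{Conclusion}

The main guarantees for MaxEnt MoCo and MoCoVI follow from one evaluation of the correction objective, Pinsker's inequality, and the Bellman equations. The dual problem is still a good way to compute the correction, but the supremum-norm analysis does not need it. The weighted $\ell_p$ bounds of \citet{moco} use the Gibbs form of the solution to control a density ratio. We leave open whether they have an equally direct proof.

\begin{thebibliography}{99}

\bibitem[\'Avila Pires and Szepesv\'ari(2016)]{pires}
B.~\'Avila Pires and C.~Szepesv\'ari.
Policy error bounds for model-based reinforcement learning with factored linear models.
In \emph{Conference on Learning Theory}, 2016. arXiv:1602.06346.

\bibitem[Bozkurt et~al.(2024)]{bozkurt}
B.~Bozkurt, A.~Mahajan, A.~Nayyar, and Y.~Ouyang.
Model approximation in MDPs with unbounded per-step cost.
arXiv:2402.08813, 2024.

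\bibitem[Clason et~al.(2018)]{clason}
C.~Clason, B.~Kaltenbacher, and E.~Resmerita.
Regularization of ill-posed problems with non-negative solutions.
Preprint, 2018.

\bibitem[Csisz\'ar(1975)]{csiszar}
I.~Csisz\'ar.
$I$-divergence geometry of probability distributions and minimization problems.
\emph{Annals of Probability}, 3(1):146--158, 1975.

\bibitem[Decarreau et~al.(1992)]{decarreau}
A.~Decarreau, D.~Hilhorst, C.~Lemar\'echal, and J.~Navaza.
Dual methods in entropy maximization. Application to some problems in crystallography.
\emph{SIAM Journal on Optimization}, 2(2):173--197, 1992.

\bibitem[De La Vega and Farahmand(2026)]{ievi}
N.~De La Vega and A.-m.~Farahmand.
Implicit-Euler value iteration: Long-horizon planning via stable integration of the Bellman residual flow.
arXiv:2612.12052, 2026.

\bibitem[Dud\'ik et~al.(2007)]{dudik}
M.~Dud\'ik, S.~J. Phillips, and R.~E. Schapire.
Maximum entropy density estimation with generalized regularization and an application to species distribution modeling.
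\emph{Journal of Machine Learning Research}, 8:1217--1260, 2007.

\bibitem[Miller(1970)]{miller}
K.~Miller.
Least squares methods for ill-posed problems with a prescribed bound.
\emph{SIAM Journal on Mathematical Analysis}, 1(1):52--74, 1970.

\bibitem[Rakhsha et~al.(2022)]{osvi}
A.~Rakhsha, A.~Wang, M.~Ghavamzadeh, and A.-m.~Farahmand.
Operator splitting value iteration.
In \emph{Advances in Neural Information Processing Systems}, 2022. arXiv:2211.13937.

\bibitem[Rakhsha et~al.(2024)]{moco}
A.~Rakhsha, M.~Kemertas, M.~Ghavamzadeh, and A.-m.~Farahmand.
Maximum entropy model correction in reinforcement learning.
In \emph{International Conference on Learning Representations}, 2024. arXiv:2311.17855.

\bibitem[Tops{\o}e(1979)]{topsoe}
F.~Tops{\o}e.
Information-theoretical optimization techniques.
\emph{Kybernetika}, 15(1):8--27, 1979.

\bibitem[Tsybakov(2009)]{tsybakov}
A.~B. Tsybakov.
\emph{Introduction to Nonparametric Estimation}. Springer, 2009.

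\bibitem[Whitt(1978)]{whitt}
W.~Whitt.
Approximations of dynamic programs, I.
\emph{Mathematics of Operations Research}, 3(3):231--243, 1978.

\end{thebibliography}

\appendix

\section{List of appendices}
\begin{itemize}
\item Appendix~\ref{app:mdp} proves Lemma~\ref{lem:mdp}.
\item Appendix~\ref{app:balanced} proves Theorem~\ref{thm:main} and Proposition~\ref{prop:robust}.
\item Appendix~\ref{app:general} proves Proposition~\ref{prop:general}. The proofs of the two theorems do not use it.
\item Appendix~\ref{app:vi} proves Theorem~\ref{thm:vi}.
\end{itemize}

\section{Proofs for Section~\ref{sec:impact}}\label{app:mdp}

\begin{proof}[Proof of Lemma~\ref{lem:mdp}]
Let $(V,\bar V)$ be $(V^\pi,\bar V^\pi)$ or $(V^*,\bar V^*)$. Averaging over actions and taking a supremum over actions are both nonexpansive in the supremum norm. The Bellman equations \eqref{eq:bellman} of the two MDPs therefore give
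\[
\norm{V-\bar V}_\infty\le\gamma\norm{\cP V-\Pbar\bar V}_\infty
\le\gamma\norm{(\cP-\Pbar)V}_\infty+\gamma\norm{V-\bar V}_\infty ,
\]
that is, $\norm{V-\bar V}_\infty\le N(V)$.

Now take $\pi=\bar\pi^*$, so that $\bar V^\pi=\bar V^*$. The two bounds just proved and the triangle inequality for $N$ give
\[
\norm{V^*-V^\pi}_\infty\le N(V^*)+N(V^\pi)
\le2N(V^*)+N(V^\pi-V^*)
\le2N(V^*)+\kappa\norm{V^*-V^\pi}_\infty .
\]
Move the last term to the left and divide by $1-\kappa$.
\end{proof}

\section{Proofs for Section~\ref{sec:balanced}}\label{app:balanced}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For any function $v$ and any $w\in\mathbb R^d$, write $v=(v-w^\top\phi)+w^\top\phi$. Since $\norm w_2\le\sqrt d\,\norm w_\infty$, at every $(x,a)$ we have
\begin{equation}\label{eq:split}
|p[v]-\bar p[v]|\le\norm{p-\bar p}_1\,\norm{v-w^\top\phi}_\infty
+\sqrt d\,\norm{p[\phi]-\bar p[\phi]}_2\,\norm w_\infty .
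\end{equation}
Insert the bounds $3\sqrt2\,\eM$ and $3\eQ$ from Lemma~\ref{lem:close}, take the supremum over $(x,a)$, and multiply by $\gamma/(1-\gamma)$:
\[
N(v)\le3c_1\eM\norm{v-w^\top\phi}_\infty+c_2\,\eQ\norm w_\infty .
\]
The infimum over $\norm w_\infty\le\wmax$ gives $N(v)\le B(v)$, and the choice $w=0$ gives $N(v)\le3c_1\eM\norm v_\infty$. The three claims now follow from Lemma~\ref{lem:mdp}, the last with $\kappa=3c_1\eM$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:robust}]
We have $J(\bar p)\le J(p)+2\eM^2\le4\eM^2$. As in \eqref{eq:balls}, this gives $\norm{\bar p-\hat p}_1\le2\sqrt2\,\eM$ and $\norm{\bar p[\phi]-\psi(x,a)}_2\le2\eQ$. By \eqref{eq:pinsker} and the definitions of the errors, $\norm{p-\hat p}_1\le\sqrt2\,\eM$ and $\norm{p[\phi]-\psi(x,a)}_2\le\eQ$. Adding these yields the bounds $3\sqrt2\,\eM$ and $3\eQ$ that were inserted in \eqref{eq:split}. The only property of the divergence used is \eqref{eq:pinsker}, which also implies its nonnegativity.
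\end{proof}

\section{Proofs for Section~\ref{sec:general}}\label{app:general}

Fix $(x,a)$. For distributions $q_0,q_1$ at which $J$ is finite, put
\[
\Delta(q_0,q_1)=\tfrac12\norm{q_0-q_1}_1^2+\beta^{-2}\norm{q_0[\phi]-q_1[\phi]}_2^2 .
\]
If $\beta=0$, then $q_0[\phi]=q_1[\phi]$ and the second term is read as $0$.

\begin{lemma}\label{lem:convex}
For such $q_0,q_1$ and $0<t<1$, the mixture $q_t=(1-t)q_0+tq_1$ satisfies
\[
(1-t)J(q_0)+tJ(q_1)-J(q_t)\ge t(1-t)\,\Delta(q_0,q_1).
\]
\end{lemma}

\begin{proof}
Expanding the squares shows that the second term of $J$ contributes exactly $t(1-t)$ times the second term of $\Delta$. For the first term, let $f_s=\mathrm dq_s/\mathrm d\hat p$. With $0\log(\cdot)=0$, we have pointwise
\[
(1-t)f_0\log f_0+tf_1\log f_1-f_t\log f_t
=(1-t)f_0\log\frac{f_0}{f_t}+tf_1\log\frac{f_1}{f_t}.
\]
The function $f_t\log f_t$ is $\hat p$-integrable, because $u\log u$ is convex and bounded below. Integrating, the first term of $J$ contributes $(1-t)\KL{q_0}{q_t}+t\KL{q_1}{q_t}$. By \eqref{eq:pinsker}, this is at least
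\[
\tfrac12\big((1-t)t^2+t(1-t)^2\big)\norm{q_0-q_1}_1^2=\tfrac12\,t(1-t)\norm{q_0-q_1}_1^2 . \qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:general}]
Let $J_*=\inf_q J(q)$, so that $0\le J_*\le J(p)\le\rho^2$. Lemma~\ref{lem:convex} with $t=1/2$ gives
\[
\Delta(q,q')\le2J(q)+2J(q')-4J_* .
\]
Hence there is at most one minimizer, and the densities of a minimizing sequence are Cauchy in $L_1(\hat p)$. Their limit is the density of a distribution $\bar p$. The expectations of $\phi$ converge because $\phi$ is bounded. Fatou's lemma, applied to $f\log f\ge-1/e$ along an almost everywhere convergent subsequence of densities, then gives $J(\bar p)\le J_*$. So $\bar p$ is the minimizer.

Next apply Lemma~\ref{lem:convex} with $q_0=\bar p$ and $q_1=p$. Since $J(q_t)\ge J(\bar p)$, dividing by $t$ and letting $t\to0$ gives
\[
\Delta(\bar p,p)\le J(p)-J(\bar p)\le\rho^2 .
\]
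This proves the two estimates on $p-\bar p$. Inserting them in \eqref{eq:split} yields
\[
N(v)\le c_1\rho\,\norm{v-w^\top\phi}_\infty+\tfrac13c_2\beta\rho\,\norm w_\infty ,
\]
and we conclude by Lemma~\ref{lem:mdp} as in the proof of Theorem~\ref{thm:main}.
\end{proof}

\section{Proofs for Section~\ref{sec:mocovi}}\label{app:vi}

\begin{proof}[Proof of Theorem~\ref{thm:vi}]
Let $B_k$ be the value of $B(\Vt)$ for the basis of iteration $k$, and let $b=c_2\,\eQ\,\wmax$. By Theorem~\ref{thm:main} and the definition of $\gamma'$,
\[
\norm{\Vt-V_k}_\infty\le B_k\le\gamma'\norm{\Vt-V_{k-1}}_\infty+b
\qquad(1\le k\le K).
\]
Thus $B_1\le\gamma'\norm{\Vt-V_0}_\infty+b$, and $B_k\le\gamma'B_{k-1}+b$ for $2\le k\le K$. Iterating gives $B_K\le E_K$. Both claims follow from Theorem~\ref{thm:main} applied at iteration $K$.
\end{proof}

\end{document}
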